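# STRONG APPROXIMATION OF THE QUANTILE PROCESS UNDER A FISHER INFORMATION CONDITION

Claude

*Autonomous unpublished manuscript*

Let $\rho_n$ be the normed quantile process of an i.i.d. sequence whose density $f$ is positive and locally absolutely continuous on its supporting interval. The Csörgő–Révész approximation of $\rho_n$ by Brownian bridges, with almost sure error $O(n^{-1/2}\log n)$, assumes that $F(1-F)|f'|/f^2$ is bounded. We obtain the same rate when the excess of this function over a constant lies in a weighted space $L^2(\log L)^\kappa$ with $\kappa>1$. This holds outside end intervals of length $25n^{-1}\log\log n$, and on all of $(0,1)$ under the customary restrictions on the tails. For the same rate in probability, and for the approximation by a Kiefer process, $\kappa=0$ suffices. The exponents are sharp: for $\kappa=1$ no almost sure rate $n^{-1/4-\eta}$ need be attainable, and $L^2$ cannot be replaced by $L^p$, $p<2$, even in probability. The proof compares $\rho_n$ with the quantile process of a new uniform sample, obtained by a random change of time.

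*Key words and phrases.* Quantile process, strong approximation, Brownian bridge, Fisher information, maximal coupling.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$, concentrated on an interval $(a,b)$, $-\infty\le a<b\le\infty$. Throughout, $F$ has a density $f$ which is positive and locally absolutely continuous on $(a,b)$. Put $Q=F^{-1}$ and $U_i=F(X_i)$. Write $E_n$ for the empirical distribution function of $U_1,\dots,U_n$, write $U_{k:n}$ for their order statistics, and let $U_n(y)=U_{\lceil ny\rceil:n}$. The uniform, general and normed quantile processes are
$$u_n(y)=n^{1/2}(U_n(y)-y),\qquad q_n(y)=n^{1/2}\big(Q(U_n(y))-Q(y)\big),\qquad \rho_n(y)=f(Q(y))\,q_n(y).$$
We also set
$$w(y)=y(1-y),\qquad \Gamma(y)=w(y)\frac{|f'(Q(y))|}{f^2(Q(y))},\qquad \delta_n=\frac{25\log\log n}{n}.$$
Brownian bridges $B(y)$ and Kiefer processes $K(y,t)$ are the continuous centered Gaussian processes with covariances $y\wedge y'-yy'$ and $(t\wedge t')(y\wedge y'-yy')$. The probability space is assumed to carry whatever independent randomization is needed.

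For uniform samples, the construction of Komlós, Major and Tusnády (1975) leads to the following.

**THEOREM A** (Csörgő and Révész (1978), Theorems 1 and B). *There are Brownian bridges $B_n$, a Kiefer process $K$ and an absolute constant $C$ such that*
$$P\{\sup_y|u_n(y)-B_n(y)|>Cn^{-1/2}\log n\}\le Cn^{-2},\tag{1.1}$$
$$\sup_y|n^{1/2}u_n(y)-K(y,n)|=O\big((n\log\log n)^{1/4}(\log n)^{1/2}\big)\quad\text{a.s.}\tag{1.2}$$

For general $F$, the ends of the interval are handled with the condition

(M) $f$ is nondecreasing near $a$ and nonincreasing near $b$.

**THEOREM B** (Csörgő and Révész (1978), Theorems 3 and 6). *Suppose that $F$ is twice differentiable on $(a,b)$ and*
$$\sup_{0<y<1}\Gamma(y)\le\gamma<\infty.\tag{1.3}$$
*Then, almost surely and uniformly on $[\delta_n,1-\delta_n]$, we have $\rho_n-u_n=O(n^{-1/2}\log\log n)$ and $\rho_n-B_n=O(n^{-1/2}\log n)$, and (1.2) holds for $\rho_n$. Under (M) the last two statements extend to $(0,1)$, except that for $\gamma\ge2$ the Brownian bridge rate becomes $n^{-1/2}(\log n)^{\gamma-1+\varepsilon}$, with $\varepsilon>0$ arbitrary.*

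REMARK 1. The rates in Theorem A cannot be improved. For (1.1) see Remark 2 of Csörgő and Révész (1978), and for (1.2) see Deheuvels (1997, 1998). Later refinements of Theorem B mainly concern the tails. Csörgő, Csörgő, Horváth and Révész (1985) dispensed with (M) on $[1/(n+1),n/(n+1)]$. Weighted versions are developed in Csörgő, Csörgő, Horváth and Mason (1986) and in Csörgő and Horváth (1993). Shorack (1972) obtained approximations without a rate under a different condition, which Drees and de Haan (1999) compare with (1.3). As far as we know, the rate $n^{-1/2}\log n$ has always been derived by showing that $\rho_n$ lies within that distance of $u_n$.

Our aim is to replace (1.3) by an integral condition. For $\kappa\ge0$, we say that $F$ satisfies $(\mathrm C_\kappa)$ with constant $\gamma\ge0$ if
$$\int_0^1(\Gamma(y)-\gamma)_+^2\,\log^\kappa(e+\Gamma(y))\,\frac{dy}{w(y)}<\infty.\tag{$\mathrm C_\kappa$}$$
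Under (1.3) the integrand is zero. On a compact subinterval of $(a,b)$, condition $(\mathrm C_0)$ says just that the Fisher information $\int f'^2/f$ is finite there.

We show that the Gaussian approximations of Theorem B hold under $(\mathrm C_\kappa)$ for every $\kappa>1$ (Theorem 2). Condition $(\mathrm C_0)$ already gives the Kiefer approximation, and the Brownian bridge rate in probability. Under $(\mathrm C_1)$, however, the best almost sure exponent for bridges can be $1/4$ instead of $1/2$ (Theorem 3). The power $2$ cannot be lowered either (Theorem 4).

The Brownian bridge results cannot be obtained by comparing $\rho_n$ with $u_n$. The densities $c\exp(-|x|^\alpha)$, $1/2<\alpha<1$, satisfy every $(\mathrm C_\kappa)$, but for them $\rho_n(1/2)-u_n(1/2)$ has exact order $n^{-\alpha/2}$ in probability (Remark 3). Instead we split $\rho_n-u_n$ into a negligible martingale and a drift, and absorb the drift by moving the uniform observations. The moved sample is not uniform, but its likelihood ratio tends to one, so it can be made to coincide with a uniform sample (Theorem 1).

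Adding a drift and then restoring the law by a maximal coupling is a known device for stochastic differential equations, where it is called generalized coupling; see Butkovsky, Kulik and Scheutzow (2020) and Hamaguchi and Taguchi (2024). The main work here is to control the likelihood ratios almost surely along the whole sequence.

Section 2 collects facts about uniform samples. Section 3 constructs the new sample, Section 4 gives the Gaussian approximations, and Section 5 contains the counterexamples.

## 2. Some properties of uniform samples

**THEOREM C** (Csáki (1977); Csörgő and Révész (1978), Theorem 2). *Almost surely,*
$$\limsup_{n}\sup_{\delta_n\le y\le1-\delta_n}\frac{n^{1/2}|E_n(y)-y|}{(w(y)\log\log n)^{1/2}}\le2,\qquad \limsup_{n}\sup_{\delta_n\le y\le1-\delta_n}\frac{|u_n(y)|}{(w(y)\log\log n)^{1/2}}\le4 .$$

Let $\mathcal F_x$ be generated by the events $\{U_i\le v\}$, $v\le x$, $i\ge1$. The processes
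$$\mu^{(i)}(x)=1\{U_i\le x\}-\int_0^{x\wedge U_i}\frac{dv}{1-v},\qquad \mu_n(x)=\sum_{i\le n}\mu^{(i)}(x)=nE_n(x)-n\int_0^x\frac{1-E_n(v)}{1-v}\,dv$$
are $\mathcal F_x$-martingales. Bernstein's inequality for martingales, applied to the integrand $h1\{|h|\le m\}$, takes the following form.

**THEOREM D** (see van de Geer (1995), Lemma 2.1). *For bounded predictable $h$ and $v,m,z>0$,*
$$P\Big\{\sup_x\Big|\int_0^xh\,d\mu_n\Big|>2(vz)^{1/2}+2mz,\ \ \sup|h|\le m,\ \ n\int_0^1h^2\,\frac{1-E_n(x)}{1-x}\,dx\le v\Big\}\le2e^{-z}.$$

We work in blocks $N\le n<2N$, where $N$ is a large power of $2$, and write
$$L=\log N,\qquad L_2=\log L .$$
The symbol $\lesssim$ denotes an inequality, valid for large $N$, up to a constant depending only on $F$ and on fixed parameters. We write $\asymp$ when it holds both ways. The norm of $L^2(dx)$ is $\|\cdot\|$. Put
$$\mathcal A=\{(x,y)\in[0,1)\times[0,1]:\ |x-y|\le3(L_2w(x)/N)^{1/2}+L/N\}.$$

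**LEMMA 1.** *For a large absolute constant $C$, let $\Omega_N$ be the event that, for all $N\le n'\le n<2N$, $x\in[0,1)$ and real $z$,*
$$(x,E_n(x))\in\mathcal A\quad\text{and}\quad(x,E_n(x-))\in\mathcal A,\tag{2.1}$$
$$|E_n(x)-E_{n'}(x)|\le C\{(w(x)L(n-n'))^{1/2}+L\}/N,\tag{2.2}$$
$$\operatorname{Leb}\{v\in[0,1]:|E_n(v)-z|\le L/N\}\le CL/N.\tag{2.3}$$
*Almost surely, $\Omega_N$ occurs for all large $N$. Moreover, for $t\ge1/N$ and $p\ge2$ the variables*
$$Z_{N,t}=1+(N/t)^{1/2}\max_{N\le n<2N}\ \sup_{w(x)\le2t}|E_n(x)-x|$$
*satisfy $EZ_{N,t}^p\le C_p$.*

PROOF. Theorem C gives (2.1) on $[\delta_n,1-\delta_n]$, and monotonicity of $E_n$ gives it elsewhere.

For (2.2), write
$$n(E_n(x)-E_{n'}(x))=\sum_{n'<i\le n}(1\{U_i\le x\}-x)-(n-n')(E_{n'}(x)-x).$$
Apply Bernstein's inequality to both terms at the multiples of $1/N$, and to the numbers of observations between consecutive multiples. This gives (2.2) outside probability $O(N^{-2})$.

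Outside probability $O(N^{-2})$, every union of $\lceil40L\rceil$ consecutive cells of this grid contains more than $5L$ of $U_1,\dots,U_N$. The set in (2.3) is an interval with at most $4L$ observations in its interior, so (2.3) follows. The Borel–Cantelli lemma now gives the first assertion.

Finally, $n(E_n(x)-x)/(1-x)$ is a martingale in each of $n$ and $x$. Apply Doob's inequality in $n$ and then in $x\le\min(4t,1/2)$, followed by Rosenthal's inequality. The range $x\ge1/2$ is symmetric. ∎

## 3. The distance of the general quantile process from a new uniform one

**THEOREM 1.** *Assume $(\mathrm C_0)$. For each $n$ one can define a process $u_n^*$ with the same distribution as $u_n$ such that*
$$\sup_{\delta_n\le y\le1-\delta_n}|\rho_n(y)-u_n^*(y)|=O\big(n^{-1/2}(\log n)^{4/5}\big)\tag{3.1}$$
*in probability. If $(\mathrm C_\kappa)$ holds for some $\kappa>1$, the processes can be chosen so that (3.1) holds almost surely.*

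We call the two assertions the weak case and the strong case. The proof needs some notation and four lemmas.

Let $\ell=\log Q'$. Then $\ell$ is locally absolutely continuous, $\Gamma=w|\ell'|$, and
$$\rho_n(y)=n^{1/2}\int_y^{U_n(y)}e^{\ell(v)-\ell(y)}\,dv.\tag{3.2}$$
By $(\mathrm C_0)$ and the Cauchy–Schwarz inequality, every interval $I\subset(0,1)$ satisfies
$$\int_I|\ell'|\le\gamma\int_I\frac{dv}{w(v)}+C\Big(\int_I\frac{dv}{w(v)}\Big)^{1/2}.\tag{3.3}$$

We cut $\ell'$ into pieces according to location and size. Let $\mathcal T$ be the set of $t\in\{2^{-2},2^{-3},\dots\}$ with $t\ge L^3/N$, and let $D_t=\{y:t/2<w(y)\le t\}$. For $t\in\mathcal T$ put
$$s_0=L^{3/2}/N,\qquad\sigma_t=(t/N)^{1/2},\qquad d_t=L_2^{1/2}\sigma_t,\qquad S_t=L\sigma_t .$$
Then
$$s_0\le\sigma_t\le d_t\le S_t\le tL^{-1/2}.$$

Let $M_j=\exp(2^j)$, and let $j_0$ be the largest $j$ with $M_j\le L^{1/2}$. Thus
$$M_j^4>L\quad\text{and}\quad 2^j>L_2/4\qquad(j\ge j_0).\tag{3.4}$$
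In the weak case put $J=j_0$. In the strong case let $J$ be the least $j$ with $M_j\ge N$, so that $L\le2^J<2L$. Define
$$\begin{aligned}
\varphi_{j,t}&=\ell'\,1_{D_t}\,1\{M_j<\Gamma\le M_j^2\},& s_{j,t}&=\max(s_0,\sigma_tM_j^{-2})\qquad(j_0\le j<J),\\
\varphi_{J,t}&=\ell'\,1_{D_t}\,1\{\Gamma>M_J\},& s_{J,t}&=s_0 .
\end{aligned}$$
With $\varepsilon_j^2=\int_{\{\Gamma>M_j\}}\Gamma^2/w$, we have in both cases
$$\sum_tt\|\varphi_{j,t}\|^2\le2\varepsilon_j^2,\qquad\sum_{j=j_0}^J\varepsilon_j\to0\quad(N\to\infty),\tag{3.5}$$
and in the strong case $\varepsilon_j^2\lesssim2^{-\kappa j}$.

The pieces are smoothed with the kernel $\Lambda_s(y)=s^{-1}(1-|y|/s)_+$:
$$g_{j,t}=\varphi_{j,t}*\Lambda_{s_{j,t}}*\Lambda_{s_{j,t}},\qquad g_j=\sum_{t\in\mathcal T}g_{j,t},\qquad g=\sum_{j=j_0}^Jg_j .$$
For a locally integrable function $h$, let
$$r_h(x,y)=\int_y^x(x-v)h(v)\,dv .$$

**LEMMA 2.** *Almost surely, for large $N$, all $N\le n<2N$ and $\delta_n\le y\le1-\delta_n$,*
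$$|\rho_n(y)-u_n(y)|\lesssim N^{-1/4}L_2^{3/4},\tag{3.6}$$
$$\big|n^{-1/2}(\rho_n(y)-u_n(y))-r_g(U_{k:n},k/n)\big|\lesssim L^{4/5}/N,\qquad k=\lceil ny\rceil.\tag{3.7}$$

PROOF. Let $x=U_n(y)$, and let $I$ be the interval between $x$ and $y$. By Theorem C, $|I|\lesssim(w(y)L_2/N)^{1/2}$ and $|I|\le0.9\,w(y)$. Hence $w\asymp w(y)$ on $I$, and (3.3) gives $\int_I|\ell'|\lesssim(|I|/w(y))^{1/2}$. Expanding the exponential in (3.2), we get
$$n^{-1/2}(\rho_n(y)-u_n(y))=r_{\ell'}(x,y)+O(L_2/N).$$
Also, whenever $|h|\le|\ell'|$,
$$|r_h(x,y)|\lesssim|I|^{3/2}w(y)^{-1/2}\lesssim(Nw(y))^{1/4}L_2^{3/4}/N.\tag{3.8}$$
This proves (3.6).

The part of $\ell'$ on $\{\Gamma\le M_{j_0}\}$ contributes $O(L^{1/2}L_2/N)$ to $r_{\ell'}(x,y)$. The remaining part outside $\bigcup_{t\in\mathcal T}D_t$ contributes only if $Nw(y)\lesssim L^3$, and then contributes $O(L^{3/4}L_2^{3/4}/N)$ by (3.8). What is left is $\sum\varphi_{j,t}$.

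Let $s=s_{j,t}$. The primitive of $\varphi_{j,t}-g_{j,t}$ vanishes at distance more than $2s$ from $D_t$. It is bounded by the largest integral of $|\varphi_{j,t}|$ over an interval of length $2s$. If $s=s_0$, this is at most $(2s_0)^{1/2}\|\varphi_{j,t}\|\lesssim L^{3/4}(Nt)^{-1/2}$. Otherwise it is at most $4sM_j^2/t=4(Nt)^{-1/2}$. Only the $O(1)$ values $t\asymp w(y)$ matter, and there are $O(L_2)$ values of $j$. So replacing $\sum\varphi_{j,t}$ by $g$ costs $O(L^{3/4}L_2^{3/2}/N)$.

Finally, $|g|\lesssim(s_0w(y))^{-1/2}$ on $[y,k/n]$ by (3.5). So replacing $y$ by $k/n$ costs $O(1/N)$. ∎

The jumps and the drift of $r_h(x,E_n(x))/(1-x)$ will be expressed through the linear operators
$$\Delta_nh(x,y)=n\{r_h(x,y+1/n)-r_h(x,y)\}=n\int_y^{y+1/n}(v-x)h(v)\,dv,$$
$$\Psi_nh(x,y)=\int_y^xh(v)\,dv+\frac{r_h(x,y)}{1-x}+\frac{1-y}{1-x}\,\Delta_nh(x,y).$$

**LEMMA 3.** *Let $t\in\mathcal T$ and $s_0\le s\le\sigma_t$, and let $\chi\in L^2$ vanish at distance more than $S_t$ from $D_t$. Put*
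$$h=\chi*\Lambda_s,\qquad\bar h=\chi*\Lambda_{S_t},\qquad H(y)=\sup_{u\ge s}\frac1u\int_{y-u}^{y+u}|\chi| .$$
*Let $N\le n,n'<2N$ and $(x,y)\in\mathcal A$.*

(i) *$\Delta_nh$, $\Psi_nh$ and $\Psi_n\bar h$ vanish at $(x,y)$ unless $t/4\le w(x)\le2t$. For such $x$ we have $|x-y|\lesssim d_t$, $w(y)\asymp t$, and*
$$|\Psi_nh(x,y)|+|\Delta_nh(x,y)|\lesssim(|x-y|+1/N)H(y),\qquad|\Psi_n\bar h(x,y)|\lesssim\sigma_tH(y).$$

(ii) *If also $(x,y')\in\mathcal A$ and $|y-y'|\lesssim sL^{-1/2}$, then $|\Psi_nh(x,y)-\Psi_{n'}h(x,y')|\lesssim L^{-1/2}d_tH(y)$.*

(iii) *$H\lesssim s_0^{-1/2}\|\chi\|$ and $n^{-1}\sum_kH(k/n)^2\lesssim\|\chi\|^2$. On $\Omega_N$ we also have $\int_0^1H(E_n(x))^2dx\lesssim\|\chi\|^2$.*

PROOF. (i) The three expressions involve $h$ or $\bar h$ only within distance $|x-y|+1/n=o(w(x)+t)$ of $x$. Both functions are supported within $o(t)$ of $D_t$, and $w$ is 1-Lipschitz. This gives the statements about location, and also $|x-y|/(1-x)\lesssim d_t/t=o(1)$.

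For $|v-y|\le s$ we have
$$|h(v)|\le2H(y),\qquad|h'(v)|\le2H(y)/s.\tag{3.9}$$
It follows that $\int_{y-u}^{y+u}|h|\le4uH(y)$ for $u\le s$. For $u>s$ the same bound follows from the definition of $H$. This proves the first inequality.

Within distance $S_t$ of $y$ we similarly have $|\bar h|\le2H(y)$ and $|\bar h'|\le2H(y)/S_t$. On constants the leading terms of $\Psi_n$ cancel:
$$\Psi_n1(x,y)=-\frac{(x-y)^2}{2(1-x)}+\frac{1-y}{2n(1-x)} .$$
Writing $\bar h=\bar h(y)+(\bar h-\bar h(y))$, we obtain
$$|\Psi_n\bar h(x,y)|\lesssim(d_t^2/t+1/N+d_t^2/S_t)H(y)\lesssim\sigma_tH(y).$$

(ii) We may assume $t/4\le w(x)\le2t$. By (3.9), the first two terms of $\Psi_nh$ change by $O(sL^{-1/2}H(y))$. Both $\Delta_nh(x,y)$ and $\Delta_{n'}h(x,y')$ are averages of $(v-x)h(v)$ over points within $O(sL^{-1/2})$ of $y$. There this function has derivative $O(d_tH(y)/s)$. The factor $(1-y)/(1-x)$ is bounded and changes by $O(L^{-1/2})$. These bounds give (ii).

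(iii) The first bound is the Cauchy–Schwarz inequality. If $|z-y|\le L/N$, then $H(y)\le4\mathcal M\chi(z)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Hence
$$H(y)^2\lesssim\frac NL\int_{|z-y|\le L/N}\mathcal M\chi(z)^2\,dz .$$
Sum over $y=k/n$, or put $y=E_n(x)$ and integrate using (2.3). The inequality $\|\mathcal M\chi\|\lesssim\|\chi\|$ finishes the proof. ∎

Define the predictable processes
$$\psi_{n,j}(x)=(1_{\mathcal A}\Psi_ng_j)(x,E_n(x-)),\qquad\psi_n=\sum_{j=j_0}^J\psi_{n,j},\qquad\zeta_n(x)=(1_{\mathcal A}\Delta_ng)(x,E_n(x-)).$$
At each $x$ at most four values of $t$ contribute to them. Lemma 3 with $\chi=\varphi_{j,t}*\Lambda_{s_{j,t}}$, together with (3.5), gives for every sample
$$\sup|\psi_{n,j}|\lesssim\varepsilon_jL_2^{1/2}L^{-3/4},\qquad\sup|\psi_n|+\sup|\zeta_n|\le L^{-2/3},\tag{3.10}$$
and on $\Omega_N$
$$N\|\psi_{n,j}\|^2\lesssim\varepsilon_j^2L_2,\qquad N\|\psi_n\|^2+N\|\zeta_n\|^2\lesssim L_2.\tag{3.11}$$
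These processes vanish where $w(x)<L^3/(4N)$. Elsewhere $1-E_n(x)\le2(1-x)$ on $\Omega_N$. So for all integrands $h$ used below, the variance term in Theorem D is at most $4N\|h\|^2$ on $\Omega_N$.

The factor $L_2$ in (3.11) is too large for our purpose. It can be removed because each frequency of $\varphi_{j,t}$ matters in only $O(2^j)$ blocks.

**LEMMA 4.** *In the strong case fix $1<\kappa'<\kappa$ and let $v_j=2^{-\kappa'j}$. Almost surely, for large $N$,*
$$N\|\psi_{n,j}\|^2\lesssim v_j\qquad(N\le n<2N,\ j_0\le j\le J).$$
*In the weak case $E\,N\|\psi_n\|^2\to0$.*

PROOF. Consider the strong case. For $j=J$ use (3.11) and $L_2\lesssim J$. For $j<J$ write, with $\varphi=\varphi_{j,t}$ and $s=s_{j,t}$,
$$g_{j,t}=\chi_{N,j,t}*\Lambda_s+(\varphi*\Lambda_s)*\Lambda_{S_t},\qquad\chi_{N,j,t}=\varphi*(\Lambda_s-\Lambda_{S_t}).$$
When $w(x)\le2t$ we have $|x-E_n(x)|+1/N\le Z_{N,t}\sigma_t$. Parts (i) and (iii) of Lemma 3 therefore give, on $\Omega_N$,
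$$N\|\psi_{n,j}\|^2\lesssim\varepsilon_j^2+W_{N,j},\qquad W_{N,j}=\sum_{t\in\mathcal T}Z_{N,t}^2\,t\|\chi_{N,j,t}\|^2 .$$

Fix $j$, and let $N$ run over the powers of $2$ for which $j_0\le j<J$. The function $\varphi_{j,t}$ does not depend on $N$. By (3.4), $\sigma_tM_j^{-2}\le s\le S_t\le\sigma_tM_j^4$. Since $\hat\Lambda_s(\omega)=(\sin(s\omega/2)/(s\omega/2))^2$, we get
$$|\hat\Lambda_s(\omega)-\hat\Lambda_{S_t}(\omega)|\lesssim\min\{1,\ M_j^4\sigma_t|\omega|,\ M_j^2/(\sigma_t|\omega|)\}.$$
For fixed $t$ the numbers $\sigma_t$ form a geometric progression. So the squares of the right side have sum $O(\log M_j)=O(2^j)$ over $N$, uniformly in $\omega$ and $t$. By Plancherel's identity, $e_{N,j}=\sum_tt\|\chi_{N,j,t}\|^2$ satisfies
$$e_{N,j}\lesssim\varepsilon_j^2,\qquad\sum_Ne_{N,j}\lesssim2^j\varepsilon_j^2 .$$

Minkowski's inequality and Lemma 1 give $EW_{N,j}^p\lesssim e_{N,j}^p$. Hence
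$$\sum_NP\{W_{N,j}>v_j\}\lesssim2^j\varepsilon_j^{2p}v_j^{-p}\lesssim2^{j(1-(\kappa-\kappa')p)} .$$
For large $p$ this is summable in $j$. The Borel–Cantelli lemma proves the first assertion.

In the weak case there is only one value of $j$. If $w(k/n)\asymp t$ with $t\in\mathcal T$, the fourth moments of $U_{k:n}-k/n$ and $U_{k+1:n}-k/n$ are $O(t^2/N^2)$. A spacing has second moment $O(N^{-2})$. By the Cauchy–Schwarz inequality,
$$E\int_{U_{k:n}}^{U_{k+1:n}}(|x-k/n|+1/N)^2dx\lesssim t/N^2 .$$
Parts (i) and (iii) of Lemma 3 now give $E\,N\|\psi_n\|^2\lesssim\sum_tt\|\varphi_{J,t}\|^2\to0$. ∎

**LEMMA 5.** *$\int_0^1\psi_n\,d\mu_n\to0$, almost surely in the strong case and in probability in the weak case.*

PROOF. The weak case follows from Lemma 4, (3.10) and Theorem D.

In the strong case $\sum_j(2^jv_j)^{1/2}<\infty$, because $\kappa'>1$. Since $j_0\to\infty$, it suffices to show that almost surely, for large $N$,
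$$\Big|\int\psi_{n,j}\,d\mu_n\Big|\lesssim(2^jv_j)^{1/2}\qquad(N\le n<2N,\ j_0\le j\le J).\tag{3.12}$$
Let $G_j$ be the arithmetic progression in $[N,2N)$ which starts at $N$ and has step $\lceil NM_j^{-12}\rceil$. It has at most $2M_j^{12}$ points. If $n'$ is its last point not exceeding $n$, then $n-n'\le NM_j^{-12}$. Write
$$\int\psi_{n,j}\,d\mu_n=\int\psi_{n',j}\,d\mu_{n'}+\sum_{n'<i\le n}\int\psi_{n',j}\,d\mu^{(i)}+\int(\psi_{n,j}-\psi_{n',j})\,d\mu_n.\tag{3.13}$$
The exceptional events below are intersected with $\Omega_N$ and with the event in Lemma 4.

For the first term apply Theorem D with
$$v=Cv_j,\qquad m=C(v_j/L)^{1/2},\qquad z=30\cdot2^j\le60L .$$
This choice is allowed by Lemma 4 and (3.10). It gives the bound (3.12) outside probability $2M_j^{-30}$ for each $n'\in G_j$.

For the second term, condition on $U_1,\dots,U_{n'}$ and suppose that $N\|\psi_{n',j}\|^2\le Cv_j$. The summands are then i.i.d. and centered, with variance $\|\psi_{n',j}\|^2$. Their absolute values are at most
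$$\sup|\psi_{n',j}|+\int\frac{|\psi_{n',j}(x)|}{1-x}dx\le\sup|\psi_{n',j}|+\|\psi_{n',j}\|(4N/L^3)^{1/2}\lesssim(v_j/L)^{1/2}.$$
The maximal form of Bernstein's inequality, with the same $v,m,z$, gives the same bound simultaneously for all $n$, with the same exceptional probability.

By (3.4), the exceptional probabilities so far add up to $O(\sum_{j\ge j_0}M_j^{-18})=O(L^{-4})$. This is summable over the powers of $2$.

The third term is zero when $j=J$, since then $n'=n$. If $j<J$ and $w(x)\le2t$, then (2.2) and (3.4) give
$$|E_n(x-)-E_{n'}(x-)|\lesssim\sigma_tL^{1/2}M_j^{-6}+L/N\lesssim s_{j,t}L^{-1/2}.$$
By Lemma 3, the difference $h=\psi_{n,j}-\psi_{n',j}$ therefore satisfies, on $\Omega_N$,
$$N\|h\|^2\lesssim\varepsilon_j^2L_2/L,\qquad\sup|h|\lesssim\varepsilon_jL_2^{1/2}L^{-5/4}.$$
Theorem D with $z=3L$ bounds the third term by $C\varepsilon_jL_2^{1/2}\lesssim(2^jv_j)^{1/2}$ outside probability $2N^{-3}$. This is summable over $n$, $j$ and $N$. The Borel–Cantelli lemma proves (3.12). ∎

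PROOF OF THEOREM 1. Put
$$T_n(x)=\int_0^x\frac{\psi_n(v)}{1-v}\,dv,\qquad\tilde U_{k:n}=1-(1-U_{k:n})\exp\{-T_n(U_{k:n})\},$$
and let $\tilde u_n(y)=n^{1/2}(\tilde U_{\lceil ny\rceil:n}-y)$. We first show that $\tilde u_n$ is close to $\rho_n$, then find its law, and finally correct that law.

Differentiate $r_g(x,E_n(x))/(1-x)$ between observations and compensate its jumps. On $\Omega_N$ this gives the identity
$$\frac{r_g(x,E_n(x))}{1-x}=T_n(x)+\frac1n\int_0^x\frac{\zeta_n(v)}{1-v}\,d\mu_n(v).\tag{3.14}$$
By integration by parts, $1-x$ times the last integral is at most $2\sup_u|\int_0^u\zeta_n\,d\mu_n|$ in absolute value. By (3.10), (3.11) and Theorem D with $z=3L$, this supremum is $O((LL_2)^{1/2})$ a.s.

Also, (3.11) and the Cauchy–Schwarz inequality give
$$|T_n(x)|\lesssim(L_2/N)^{1/2}\min\{(1-x)^{-1/2},(N/L^3)^{1/2}\}.$$
Hence $(1-x)(1-e^{-T_n(x)})=(1-x)T_n(x)+O(L_2/N)$. Taking $x=U_{k:n}$ in (3.14), we find that, uniformly in $k$,
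$$\tilde U_{k:n}-U_{k:n}=r_g(U_{k:n},k/n)+O((LL_2)^{1/2}/N)\quad\text{a.s.}$$
By Lemma 2, (3.1) holds almost surely with $\tilde u_n$ in place of $u_n^*$, in both cases.

Next let $\tau_k=-\log(1-U_{k:n})$ and $\tilde\tau_k=-\log(1-\tilde U_{k:n})$, with $\tau_0=\tilde\tau_0=0$. The vector $\tau$ has density $p_n(\tau)=n!\exp(-\sum\tau_k)$ on the cone $0<\tau_1<\dots<\tau_n$, and
$$\tilde\tau_k-\tilde\tau_{k-1}=\int_{\tau_{k-1}}^{\tau_k}\Big\{1+(1_{\mathcal A}\Psi_ng)\Big(1-e^{-u},\frac{k-1}n\Big)\Big\}\,du .$$
The integrand is a nonrandom function with values in $[1/2,3/2]$, by the bound which gave (3.10). Given $\tau_1,\dots,\tau_{k-1}$, the map $\tau_k-\tau_{k-1}\mapsto\tilde\tau_k-\tilde\tau_{k-1}$ is therefore an increasing bi-Lipschitz bijection of $(0,\infty)$. Changing variables one coordinate at a time, we see that $\tilde\tau$ has a density $\tilde p_n$ on the cone, with
$$\tilde p_n(\tilde\tau)=p_n(\tau)\Big/\prod_k(1+\psi_n(U_{k:n})).$$
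Consequently
$$R_n:=\frac{p_n(\tilde\tau)}{\tilde p_n(\tilde\tau)}=\prod_k(1+\psi_n(U_{k:n}))\,\exp\Big\{-n\int_0^1\psi_n(x)\frac{1-E_n(x)}{1-x}\,dx\Big\}.$$
On $\Omega_N$ it follows that
$$\Big|\log R_n-\int\psi_n\,d\mu_n\Big|\le\sum_k\psi_n(U_{k:n})^2\le4N\|\psi_n\|^2+\Big|\int\psi_n^2\,d\mu_n\Big| .$$
The last integral tends to zero a.s., by Theorem D with $v=CL_2L^{-4/3}$, $m=L^{-4/3}$ and $z=3L$. Lemmas 4 and 5 now show that $R_n\to1$, almost surely in the strong case and in probability in the weak case.

Take one uniform $(0,1)$ variable $\xi$, independent of the observations, and use it for every $n$. If $\xi\le R_n$, set $\tau^*=\tilde\tau$. Otherwise draw $\tau^*$ independently from the density proportional to $(p_n-\tilde p_n)_+$. Then $\tau^*$ has density
$$\min(p_n,\tilde p_n)+(p_n-\tilde p_n)_+=p_n .$$
So the variables $1-e^{-\tau_k^*}$ are uniform order statistics. Let $u_n^*$ be their quantile process, and put $u_n^*=u_n$ for the finitely many $n$ too small for the construction.

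Since $\xi<1$ a.s., in the strong case $u_n^*=\tilde u_n$ for all large $n$, almost surely. In the weak case this equality has probability tending to one. ∎

## 4. Gaussian approximations under the integral condition

Let $I_n=[1/(n+1),n/(n+1)]$.

**THEOREM 2.** (a) *If $F$ satisfies $(\mathrm C_\kappa)$ with constant $\gamma$ for some $\kappa>1$, there are Brownian bridges $B_n$ such that, almost surely,*
$$\sup_{\delta_n\le y\le1-\delta_n}|\rho_n(y)-B_n(y)|=O(n^{-1/2}\log n)\tag{4.1}$$
*and, for every $\varepsilon>0$,*
$$\sup_{y\in I_n}|\rho_n(y)-B_n(y)|=\begin{cases}O(n^{-1/2}\log n)&\text{if }\gamma<2,\\ O(n^{-1/2}(\log n)^{\gamma-1+\varepsilon})&\text{if }\gamma\ge2.\end{cases}\tag{4.2}$$

(b) *If $F$ satisfies $(\mathrm C_0)$, with any $\gamma$, there are Brownian bridges $B_n$ and a Kiefer process $K$ such that*
$$\sup_{y\in I_n}|\rho_n(y)-B_n(y)|=O_P(n^{-1/2}\log n),\tag{4.3}$$
$$\sup_{y\in I_n}|n^{1/2}\rho_n(y)-K(y,n)|=O\big((n\log\log n)^{1/4}(\log n)^{1/2}\big)\quad\text{a.s.}\tag{4.4}$$

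(c) *If (M) also holds, $I_n$ may be replaced by $(0,1)$ in (a) and (b).*

PROOF. Given $u_n^*$ from Theorem 1, draw $B_n$ so that $(u_n^*,B_n)$ has the joint law in (1.1). The Borel–Cantelli lemma gives $\sup|u_n^*-B_n|=O(n^{-1/2}\log n)$ a.s. This proves (4.1), and (4.3) on $[\delta_n,1-\delta_n]$.

For the end intervals we follow the argument of Csörgő and Révész (1978), with (3.3) in place of their Lemma 1. We treat $y\le\delta_n$; the other end is symmetric. The Gaussian maximal inequality and the Borel–Cantelli lemma give
$$\sup_{y\le\delta_n}|B_n(y)|=O((\delta_n\log n)^{1/2})=o(n^{-1/2}\log n)\quad\text{a.s.}$$
By Theorem C, eventually $U_n(y)\le2\delta_n$ for all $y\le\delta_n$.

Fix $\gamma'>\max(\gamma,1)$. For $v,y\le1/2$, (3.3) implies $e^{\ell(v)-\ell(y)}\lesssim\max(v/y,y/v)^{\gamma'}$. Inserting this in (3.2) gives
$$|\rho_n(y)|\lesssim\begin{cases}n^{1/2}y^{\gamma'}U_{1:n}^{1-\gamma'}&\text{if }U_n(y)<y,\\ n^{1/2}y^{-\gamma'}U_n(y)^{1+\gamma'}&\text{if }U_n(y)\ge y.\end{cases}$$
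Thus, almost surely for large $n$,
$$\sup_{1/(n+1)\le y\le\delta_n}|\rho_n(y)|\lesssim n^{-1/2}(\log\log n)^{1+\gamma'}\{1+(nU_{1:n})^{1-\gamma'}\}.\tag{4.5}$$
Under (M), the integrand in (3.2) is at most $1$ when $U_n(y)\ge y$. So (4.5) then holds on all of $(0,\delta_n]$.

Now $(nU_{1:n})^{-1}$ is $O_P(1)$, and it is $O((\log n)^{1+\eta})$ a.s. for every $\eta>0$. Taking $\gamma'$ close to $\max(\gamma,1)$ and $\eta$ small proves (4.2) and (4.3).

Finally, (3.6) and (4.5) show that under $(\mathrm C_0)$
$$\sup_{y\in I_n}|\rho_n(y)-u_n(y)|=O\big(n^{-1/4}(\log\log n)^{3/4}\big)\quad\text{a.s.},\tag{4.6}$$
with $(0,1)$ in place of $I_n$ under (M). Together with (1.2) this gives (4.4). ∎

REMARK 2. The error in (4.6) is of smaller order than $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. Hence the strong law of Kiefer (1970) for the Bahadur remainder, and the functional law of the iterated logarithm, pass from $u_n$ to $\rho_n$. That is, Theorems 4 and 5 of Csörgő and Révész (1978) hold under $(\mathrm C_0)$ and (M).

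REMARK 3. Let $f(x)=c\exp(-|x|^\alpha)$, $0<\alpha<1$. Then (M) holds, $\Gamma(y)\to1$ at both ends of $(0,1)$, and $\Gamma(y)\asymp|y-1/2|^{\alpha-1}$ near $1/2$. For $\alpha>1/2$, every $(\mathrm C_\kappa)$ holds with $\gamma=3/2$. Theorem 2 therefore gives the almost sure rate $n^{-1/2}\log n$ on $(0,1)$. On the other hand, for some $c_\alpha>0$,
$$Q'(1/2+v)/Q'(1/2)=1+(c_\alpha+o(1))|v|^\alpha\qquad(v\to0).\tag{4.7}$$
By (3.2), $n^{\alpha/2}|\rho_n(1/2)-u_n(1/2)|$ converges in law to $c_\alpha|B(1/2)|^{1+\alpha}/(1+\alpha)$. So the bridges of Theorem A approximate $\rho_n$ no better than at the rate $n^{-\alpha/2}$.

## 5. Sharpness of the two exponents

By (4.6) and (1.1), under $(\mathrm C_0)$ the almost sure rate $n^{-1/4+\eta}$ is available on $I_n$ for every $\eta>0$. The next theorem shows that $(\mathrm C_1)$ guarantees no better exponent.

**THEOREM 3.** *There is a density with $1\le f\le2$ on its support, satisfying (M) and $(\mathrm C_1)$ with $\gamma=0$, such that for any Brownian bridges $B_n$ on the space of the observations and every $\eta>0$,*
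$$\limsup_{n\to\infty}\ n^{1/4+\eta}\sup_{1/4\le y\le3/4}|\rho_n(y)-B_n(y)|=\infty\quad\text{a.s.}$$

The density is built from narrow peaks, each of which is detected at one of many sample sizes.

**LEMMA 6.** *Let $V\subset(1/4,3/4)$ be an open interval, $0<\eta\le1/10$ and $0<\delta\le1/2$. There are a Lipschitz function $\theta$ supported in $V$, with*
$$0\le\theta\le\delta,\qquad\int\theta'^2\log(e+|\theta'|)\le\delta,$$
*and a finite set $\mathcal N$ of integers exceeding $1/\delta$, with the following property. If $Q'=1-\theta$ on $V$, then for any bridges $B_n$,*
$$P\Big\{\max_{n\in\mathcal N}\ n^{1/4+\eta}\sup_V|\rho_n-B_n|>1\Big\}\ge1-\delta .$$

PROOF. Fix $y\in V$. Put $A=3/\delta$, $c=(\delta/2)^{1/2}$ and $c_1=c(\eta/5)^{1/2}$. Choose $\lambda>0$ with $Ae^{-c_1\lambda}\le\delta/3$, and let $\pi_0=P\{\lambda\le B(y)\le\lambda+1\}$. For an auxiliary parameter $N\to\infty$, set
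$$s=N^{-1/2-\eta},\qquad\varepsilon=c(\log N)^{-1/2},\qquad\nu=\lfloor N^{\eta/10}\rfloor,\qquad\mathcal N=\{\lceil N^{1+\eta i/\nu}\rceil:1\le i\le\nu\}.$$
Let $\theta$ be the symmetric tent on $[y,y+2s]$ of height $\varepsilon s^{1/2}$. For large $N$ it is supported in $V$ and bounded by $\delta$, and
$$\int\theta'^2\log(e+|\theta'|)=2\varepsilon^2\log(e+\varepsilon s^{-1/2})\le\delta .$$
Define $z$ by $\nu\pi_0\bar\Phi(z)=A$, where $\bar\Phi$ is the standard normal tail. Then $\varepsilon z\to c_1$.

Put
$$\iota_n=1\{\lambda\le u_n(y)\le\lambda+1\},\qquad Y_n=s^{-1/2}(u_n(y+s)-u_n(y)).$$
We first show that
$$P\{\iota_n=1\text{ and }Y_n>z\text{ for some }n\in\mathcal N\}\ge1-1/A-o(1).\tag{5.1}$$

The variables $x_n=U_n(y)$ and $x_n^+=U_n(y+s)$ are $\mathcal F_x$-stopping times. Let $P_n=P\{Y_n>z\mid\mathcal F_{x_n}\}$. The event $Y_n>z$ says that fewer than $\lceil n(y+s)\rceil-\lceil ny\rceil=ns+O(1)$ of the first $n$ observations lie in $(x_n,\,x_n+s+z(s/n)^{1/2}]$. Given $\mathcal F_{x_n}$ this count is binomial. On $\{\iota_n=1\}$ its mean is $ns+z(ns)^{1/2}+O(1)$ and its success probability is $O(s)$. Since $ns\ge N^{2/5}$ and $z=O((\log N)^{1/2})$, Cramér's moderate deviation estimate gives $P_n=(1+o(1))\bar\Phi(z)$ there, uniformly in $n\in\mathcal N$.

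The usual Bernstein bounds, as in Bahadur (1966), show that for each $n\in\mathcal N$, outside probability $O(1/N)$,
$$|x_n-y|\le N^{-1/3},\qquad x_n^+-x_n\le2s,\qquad|x_n+E_n(y)-2y|\le N^{-2/3}.\tag{5.2}$$
By the central limit theorem and Bahadur's representation, $u_n(y)$ and $u_{n'}(y)$ are asymptotically independent when $n\to\infty$ and $n'/n\to\infty$. This covers all but $o(\nu^2)$ of the pairs in $\mathcal N$. Hence $\nu^{-1}\sum\iota_n\to\pi_0$ and $\sum\iota_nP_n\to A$ in probability.

Let $\xi_n=\iota_n(1\{Y_n>z\}-P_n)$. Then $\sum E\xi_n^2\le A+o(1)$. The variable $\xi_n1\{x_n^+\le x_{n'}\}$ is $\mathcal F_{x_{n'}}$-measurable, so it is orthogonal to $\xi_{n'}$. The same holds with $n$ and $n'$ interchanged. Thus for $n<n'$, $|E\xi_n\xi_{n'}|$ is at most the probability that $[x_n,x_n^+]$ and $[x_{n'},x_{n'}^+]$ meet. By (5.2), this is at most
$$P\{|E_n(y)-E_{n'}(y)|\le3s\}+O(1/N).$$
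Given the first $n$ observations, the last event confines a binomial $(n'-n,y)$ variable to an interval of length $6sn'$. As $n'-n\ge n'/\nu$, its probability is $O(s(n'\nu)^{1/2})=O(N^{-\eta/2}\nu^{1/2})=o(\nu^{-2})$. Therefore $E(\sum\xi_n)^2\le A+o(1)$. If the event in (5.1) fails, then $\sum\xi_n=-\sum\iota_nP_n$. Chebyshev's inequality now proves (5.1).

With probability tending to one, $x_n,x_n^+\in V$ for all $n\in\mathcal N$. Since $\int\theta=\varepsilon s^{3/2}$, we then have $q_n=u_n+O(n^{1/2}s^{3/2})$ at $y$ and at $y+s$. Moreover,
$$\rho_n(y)=q_n(y),\qquad\rho_n(y+s)=q_n(y+s)/(1-\varepsilon s^{1/2}).$$
Suppose that $\iota_n=1$, $Y_n>z$ and $\sup_V|\rho_n-B_n|\le n^{-1/4-\eta}$. Both $n^{1/2}s$ and $n^{-1/4-\eta}s^{-1/2}$ are $O(N^{-\eta/2})$. It follows that, with nonrandom error terms,
$$\lambda-o(1)\le B_n(y)\le\lambda+1+o(1),\qquad\frac{B_n(y+s)-B_n(y)}{s^{1/2}}\ge z+\varepsilon\lambda-O(N^{-\eta/2}).\tag{5.3}$$
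Given such a value of $B_n(y)$, the quotient is normal with mean $O(s^{1/2})$ and variance $1-O(s)$. So (5.3) has probability
$$(1+o(1))\,\pi_0\bar\Phi(z+\varepsilon\lambda)=(1+o(1))\,\nu^{-1}Ae^{-c_1\lambda}.$$
The sum over $\mathcal N$ is at most $\delta/3+o(1)$. Together with (5.1), this proves the lemma for large $N$. The choice of $N$ depends neither on the bridges nor on $Q'$ outside $V$. ∎

PROOF OF THEOREM 3. Apply Lemma 6 to disjoint intervals $V_i$, with $\delta=2^{-i}$ and $\eta=1/(10i)$, and put $Q'=1-\sum_i\theta_i$. Then $Q'$ is absolutely continuous, takes values in $[1/2,1]$, and equals $1$ near the ends. Also $\Gamma\le\sum|\theta_i'|$. Hence (M) holds, and $(\mathrm C_1)$ holds with $\gamma=0$. By the Borel–Cantelli lemma, almost surely for every large $i$ there is an $n>2^i$ with $\sup_{V_i}|\rho_n-B_n|>n^{-1/4-1/(10i)}$. ∎

Finally, the square in $(\mathrm C_\kappa)$ cannot be replaced by a lower power, even for approximation in probability.

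**THEOREM 4.** *Let $1\le p<2$, $1-1/p<\alpha<1/2$ and $f(x)=c\exp(-|x|^\alpha)$. Then $\int_0^1(\Gamma-3/2)_+^p\,dy/w<\infty$, but for any Brownian bridges $B_n$ and every $\beta>\alpha/2$,*
$$n^\beta\sup_{1/4\le y\le3/4}|\rho_n(y)-B_n(y)|\to\infty\quad\text{in probability.}$$
*In particular, both (4.3) and (4.4) fail.*

PROOF. The integral is finite by Remark 3. Choose $1/2<\lambda<1$ with $\alpha\lambda<\beta$, and let $s=n^{-\lambda}$, $y=1/2$, $y'=y+s$. Then
$$q_n(y')-q_n(y)=n^{1/2}\Big(\int_{U_n(y)}^{U_n(y')}Q'-\int_y^{y'}Q'\Big).$$
Both intervals have length $O_P(s)$ and lie within $O_P(n^{-1/2})$ of $1/2$. By (4.7),
$$f(0)\{q_n(y')-q_n(y)\}=u_n(y')-u_n(y)+O_P(n^{(1-\alpha)/2}s)=o_P(s^\alpha),$$
because $u_n(y')-u_n(y)=O_P(s^{1/2})$ and $n^{1/2}s\to0$. A second use of (4.7) gives
$$\rho_n(y')-\rho_n(y)=-c_\alpha s^\alpha u_n(1/2)+o_P(s^\alpha).$$
For any bridge, $B_n(y')-B_n(y)=O_P(s^{1/2})=o_P(s^\alpha)$. Since $u_n(1/2)$ has a nondegenerate normal limit and $n^\beta s^\alpha\to\infty$, the divergence follows. For the last assertion take $\alpha/2<\beta<1/4$, and note that $n^{-1/2}K(\cdot,n)$ is a Brownian bridge. ∎
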